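# A Short Proof That Well Formed Error Functions Train Single-Layer Networks on Separable Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wittner and Denker proved that continuous-time gradient descent down a well formed error function finds weights which correctly classify any finite, linearly separable training set, for a network without hidden units. We prove their theorem, under the same hypotheses, by a single chain of inequalities. The one preparation is to shrink a solution vector until its squared length is a lower bound on the rate at which the error falls. The underlying facts are those of the original proof, so the gain is in economy and not in mechanism. We begin with examples showing that each hypothesis on the error function is needed. We end by reading off a sharp bound on the total time spent misclassifying.

## The Training Problem

A network without hidden units classifies an input $\mathbf v\in\mathbb R^d$ by the sign of $\mathbf w\cdot\mathbf v$, where $\mathbf w$ is its weight vector.[1] After negating the examples of the second category, we have a finite, non-empty set $F$ of training vectors, and the aim is to reach

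$$W:=\{\mathbf w : \mathbf w\cdot\mathbf v>0 \text{ for all } \mathbf v\in F\}. \tag{1}$$

We say that $\mathbf w$ *misclassifies* $\mathbf v$ if $\mathbf w\cdot\mathbf v\le 0$.

## Well Formed Error Functions

Fix a differentiable function $h:\mathbb R\to\mathbb R$ and put $E(\mathbf w):=\sum_{\mathbf v\in F}h(\mathbf w\cdot\mathbf v)$. A *descent path* is a differentiable curve $\mathbf w(t)$, $t\ge0$, with any starting point, which satisfies

$$\mathbf w'=-\nabla E(\mathbf w)=\sum_{\mathbf v\in F}-h'(\mathbf w\cdot\mathbf v)\,\mathbf v. \tag{2}$$

Following Wittner and Denker, we call $E$ *well formed* when these conditions hold.

1. $-h'\ge0$ everywhere.
2. $-h'\ge\epsilon$ on $(-\infty,0]$, for some constant $\epsilon>0$.
3. $\inf h>-\infty$.

Neither convexity of $h$ nor continuity of $h'$ is assumed.

## Failure When a Property Is Dropped

In each of the following examples two of the properties hold and $W$ is not empty, yet some descent path never enters $W$. The examples are not used in the proof.

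To drop property 1, take $h(s)=\frac12(1-s)^2$ and $F=\{(0,1),(6,5),(3,0)\}$, so that $(1,1)\in W$. The weight vector $(\frac15,0)$ misclassifies $(0,1)$. It is also a rest point, since the velocity there is $(0,1)-\frac15(6,5)+\frac25(3,0)=\mathbf 0$.

To drop property 2, take $h=0$ and any separable $F$. A path starting at the origin stays there.

To drop property 3, take $h(s)=-s$ and $F=\{(4,1),(-1,1)\}$, so that $(0,1)\in W$. The descent path $\mathbf w(t)=(3t,2t)$ misclassifies $(-1,1)$ at all times.

## One Inequality to Guarantee Learning

**Proposition 1** (Wittner and Denker) *Let $E$ be well formed and let $W$ be non-empty. Then every descent path enters $W$.*

Take $\mathbf u\in W$ and shrink it until $\mathbf u\cdot\mathbf u\le\epsilon\,\mathbf u\cdot\mathbf v$ for all $\mathbf v\in F$. This is possible because $F$ is finite and the left side scales quadratically, the right side only linearly. Whenever $\mathbf w(t)$ misclassifies some $\mathbf v\in F$,

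$$-\frac{dE}{dt}\;=\;\mathbf w'\cdot\mathbf w'\;\ge\;2\,\mathbf u\cdot\mathbf w'-\mathbf u\cdot\mathbf u\;\ge\;2\epsilon\,\mathbf u\cdot\mathbf v-\mathbf u\cdot\mathbf u\;\ge\;\mathbf u\cdot\mathbf u. \tag{3}$$

The equality is the chain rule, and the first inequality is $|\mathbf w'-\mathbf u|^2\ge0$. The second comes from dotting (2) with $\mathbf u$: every term is non-negative by property 1, and the term of $\mathbf v$ is at least $\epsilon\,\mathbf u\cdot\mathbf v$ by property 2. So outside $W$ the error falls at least at the fixed rate $\mathbf u\cdot\mathbf u>0$, and by property 3 it cannot do so forever. Q.E.D.

## Old and New

Two facts drive (3): a solution vector has a non-negative inner product with every term of the velocity, and the error falls at the square of the speed. Both come from Wittner and Denker. They introduce the margin of a solution vector and use it to bound one component of the velocity. They then apply the Cauchy–Schwarz inequality to obtain a second constant, which bounds the speed, and square it to bound $dE/dt$. In (3) the scale of $\mathbf u$ does the work of both constants, and no separate bound on the speed is needed.

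The other short argument we know is that of Soudry et al. (Lemma 1), for descent with small fixed steps on a strictly decreasing $h$ with Lipschitz derivative. They show by a separate lemma that the gradient tends to zero, and use a solution vector to conclude that each error signal does too. This can be adapted to the present setting by extracting a sequence of times and passing to the limit term by term. Our proof needs no such sequence, and it gives a rate. Ji and Telgarsky, working with the logistic and exponential losses, bound the gradient from below by using the dual description of the maximum margin as a distance to a convex hull. We need no duality.

The device of rescaling a solution vector and expanding a square is borrowed from Ridgway's proof of the perceptron theorem (see Block and Levin, and Bauschke and Tung). There the vector is made long and compared with the weights. Here it is made short and compared with the velocity.

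Our claim is therefore a limited one. The proof is the shortest we know, but expanding a square is also how the Cauchy–Schwarz inequality is proved. A reader who counts ideas, and not steps, should regard it as a streamlined form of the original argument.

## Time Spent Misclassifying

Inequality (3) holds at every time when the path is outside $W$, including times after a first visit. Write

$$\Delta:=E(\mathbf w(0))-\inf E,\qquad \gamma:=\max_{|\mathbf a|=1}\ \min_{\mathbf v\in F}\ \mathbf a\cdot\mathbf v. \tag{4}$$

**Proposition 2** *Let $E$ be well formed and let $W$ be non-empty. Then the total time which a descent path spends outside $W$ is at most $\Delta/(\epsilon\gamma)^2$. The bound is false if multiplied by any constant less than 1.*

Since $W$ is not empty, $\gamma>0$. Let $\mathbf a$ attain the maximum in (4) and put $\mathbf u=\epsilon\gamma\,\mathbf a$. Then $\mathbf u\in W$ and $\mathbf u\cdot\mathbf u=(\epsilon\gamma)^2\le\epsilon\,\mathbf u\cdot\mathbf v$ for all $\mathbf v\in F$. So by (3), $-dE/dt\ge(\epsilon\gamma)^2$ on the closed set of times at which $\mathbf w(t)\notin W$. At all other times $-dE/dt\ge0$. The integral of the derivative of an increasing function is at most its total increase, so $\int_0^\infty(-dE/dt)\,dt\le\Delta$. This gives the bound.

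For sharpness, take $d=1$ and $F=\{\gamma\}$, and let

$$h(s)=\begin{cases}\epsilon(1-s)&\text{if } s\le0;\\ \epsilon e^{-s}&\text{otherwise.}\end{cases} \tag{5}$$

This gives a well formed error function. A path starting at $-c<0$ moves at speed $\epsilon\gamma$ until it passes the origin, so it spends time $c/(\epsilon\gamma)$ outside $W$. Here $\Delta=\epsilon(1+\gamma c)$, so the bound equals $c/(\epsilon\gamma)+1/(\epsilon\gamma^2)$. The ratio of the two tends to 1 as $c\to\infty$. Q.E.D.

## Existence of Descent Paths

Like the original theorem, Proposition 1 takes the path as given. If $E$ is well formed and $h'$ is continuous, there is a descent path from every starting point. Peano's theorem supplies a local solution of (2), which can be continued as long as it stays bounded. The first inequality in (3) holds at all times with any vector $\mathbf x$ in place of $\mathbf u$, and integrating it gives

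$$2\,\mathbf x\cdot(\mathbf w(t)-\mathbf w(0))\le\Delta+t\,\mathbf x\cdot\mathbf x. \tag{6}$$

Letting $\mathbf x$ run over the coordinate vectors and their negatives shows that the solution is bounded on bounded time intervals. It therefore extends to all $t\ge0$.

## Footnotes

[1] Wittner and Denker write the output as $g(\mathbf w\cdot\mathbf v)$. Their proof takes $g(s)$ to be positive exactly when $s$ is, in which case their solution set is (1).
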